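\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{mytheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{myproblem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Ver}{\operatorname{Ver}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[The quantized Monge problem]{Convergence of the quantized vertical gradient flow for the planar Monge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A23, 49Q22, 53D50, 65K10}
\keywords{Gradient flows, Isospectral flows, Optimal transport, Polar factorization.}

\begin{document}

\begin{abstract}
We study the vertical gradient flow for the Monge problem between a smooth density on a convex planar domain and an arbitrary compactly supported measure.
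Quantization turns it into an isospectral flow of $N\times N$ matrices, which follows the infinite-dimensional flow as long as the latter is smooth.
We prove that, from almost every initial datum, the matrix flow converges to Brenier's polar factorization, up to an error that decays as a power of $N$.
No regularity of the target, smallness of the data, or added noise is needed.
The reason is that all local minima of the quantized cost are asymptotically global.
This fails for the corresponding discretization by commuting matrices.
\end{abstract}

\maketitle

\section{Introduction}

Brockett's double bracket flow \cite{Br91} diagonalizes a symmetric matrix and, for almost all initial data, sorts its eigenvalues.
It thus solves the Monge problem on the line.
Modin \cite{Mo17} placed such flows in the geometry of optimal transport, and proposed to compute polar decompositions by a \emph{vertical gradient flow}, which lowers the transport cost while keeping the marginals fixed.
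Jansson and Modin \cite{JaMo24} analyzed this flow for Gaussian measures.
They suggested a convergence study for general measures, where the limit should be Brenier's polar factorization of maps \cite{Bre91}, as a route to new algorithms.

For general measures the vertical flow is the equation of Angenent, Haker and Tannenbaum \cite{AHT03}; see also \cite{Bre09,MeSu24}.
Nguyen and Nguyen \cite{NgNg20} proved convergence for smooth data close to the gradient of a uniformly convex function.
Large data meet two obstacles.
Every gradient field is an equilibrium, and the equation contains the incompressible porous medium equation, for which recent preprints construct singularities from smooth data \cite{Da26,Zh26}.

In this paper we prove a convergence theorem for large data in the plane.
Following Zeitlin \cite{Ze91,Ze04}, we replace area-preserving maps by unitary $N\times N$ matrices, so that the vertical flow becomes a matrix flow again.
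On bounded time intervals this flow approximates every smooth solution of the original equation.
Our main result, Theorem~\ref{th:main}, is that \emph{for every target and almost every initial datum, its limit as $t\to\infty$ is the polar factorization, up to an error $O(N^{-\alpha})$}.
The error bound is uniform over all targets in the unit disc, including those whose optimal map is discontinuous.

The closest results we know concern scalar data.
Bloch, Flaschka and Ratiu \cite{BFR93} related sorting flows to rearrangements by area-preserving maps, and Khesin and Modin \cite{KhMo23} used Zeitlin's discretization of the porous medium equation to diagonalize a single matrix.
Vector data are different, because a matching that no exchange of two points improves need not be optimal.
Accordingly, the flow of Brockett and Wong \cite{BrWo91} for the assignment problem has spurious local minima.
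Our proof uses three facts about a local minimum.
Variations of low rank make it monotone.
The slight noncommutativity of the quantized coordinates makes it curl-free.
Finally, an identity special to two dimensions shows that it is close to a transport \emph{map}, which a general unitary matrix is not.

\section{The planar Monge problem}

Let $\Omega\subset\R^2$ be a bounded convex domain with smooth boundary, and let $\mu=\rho\dd x$ be a probability measure on $\Omega$, with $\rho$ smooth and positive on $\overline\Omega$.
Let $\nu$ be any compactly supported probability measure.
After scaling, we assume that it is supported in the closed unit disc.
We write $W_1,W_2$ for the Wasserstein distances.
Unless stated otherwise, constants $C$, and those implied by $O(\cdot)$, depend only on $\mu$.

\begin{myproblem}[Monge problem]
Minimize $\int|x-y(x)|^2\dd\mu$ over all maps $y\colon\Omega\to\R^2$ with $y_\#\mu=\nu$.
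\end{myproblem}

\begin{mytheorem}[Brenier \cite{Bre91}]\label{th:brenier}
There is a convex $1$-Lipschitz function $\phi$ on $\R^2$ with $(\nabla\phi)_\#\mu=\nu$.
Its gradient is the $\mu$-a.e.\ unique minimizer, and the minimum is $W_2^2(\mu,\nu)$.
If $\nu=(y_0)_\#\mu$ is absolutely continuous, then $y_0=\nabla\phi\circ\eta$ for a $\mu$-preserving map $\eta$.
\end{mytheorem}

Where a convex function is not differentiable, its gradient will mean any fixed subgradient.

The vertical flow is the $L^2(\mu)$ gradient flow of $\frac12\int|\eta-y_0|^2\dd\mu$ on the fiber of $\mu$-preserving diffeomorphisms $\eta$.
In terms of $y=y_0\circ\eta^{-1}$ it reads
\begin{equation}\label{eq:aht}
\partial_ty+(v\cdot\nabla)y=0,\qquad y=v+\nabla\pi,\qquad \operatorname{div}(\rho v)=0,
\end{equation}
with $v$ tangent to $\partial\Omega$.

\subsection{The geometric structure of the quantized problem}

Let $N\ge2$ and $\tau=\frac1N\operatorname{Tr}$.
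For an $N\times N$ matrix $H$, let $\|H\|$ be the operator norm, $\|H\|_2^2=\tau(H^*H)$ and $\|H\|_1=\tau(|H|)$.
Put $\{G,H\}=i(GH-HG)$.
On Hermitian matrices, $\tau(F\{G,H\})$ is real and totally antisymmetric.

Planar maps are represented by \emph{pairs} $B=(B_1,B_2)$ of Hermitian matrices, with
\[
\langle B,B'\rangle=\sum_k\tau(B_kB_k'),\qquad \|B\|_2^2=\langle B,B\rangle,\qquad \|B\|=\max_{|\zeta|=1}\|\zeta\cdot B\|.
\]
A commuting pair $X$ has an orthonormal basis of joint eigenvectors $e_a$, with eigenvalues $x_a\in\R^2$, and $f(X)$ is defined by $f(X)e_a=f(x_a)e_a$.

We now construct the pair that represents the identity map of $\Omega$.
Let $\sigma$ be the normalized area on $S^2$, and let $T\colon C(S^2)\to\mathbb C^{N\times N}$ be the Berezin--Toeplitz quantization.
It is linear, positive and unital, and $\tau(T(f))=\int f\dd\sigma$ by rotation invariance.
Hence $\|T(f)\|\le\sup|f|$ and, by Kadison's inequality, $\|T(f)\|_2\le\|f\|_{L^2(\sigma)}$.
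By \cite{BMS94} and \cite[Theorem 1.1]{ChPo17},
\begin{equation}\label{eq:toeplitz}
\begin{aligned}
\|T(f)T(g)-T(fg)\|&\le CN^{-1}\|f\|_{C^2}\|g\|_{C^2},\\
\|N\{T(f),T(g)\}-T(\{f,g\}_\sigma)\|&\le CN^{-1}\|f\|_{C^3}\|g\|_{C^3},
\end{aligned}
\end{equation}
where $\{\cdot,\cdot\}_\sigma$ is a fixed nonzero multiple of the Poisson bracket of $S^2$.

By Moser's theorem with boundary \cite{Ba74}, there is a smooth diffeomorphism $\Xi$ from the closed unit disc onto $\overline\Omega$ that takes the uniform measure to $\mu$.
Define
\[
\xi(\omega)=\Xi\bigg(\frac{(\omega_1,\omega_2)}{\sqrt{1+|\omega_3|}}\bigg),\qquad\omega\in S^2.
\]
This Lipschitz map sends each closed hemisphere diffeomorphically onto $\overline\Omega$, and the restriction of $\sigma$ to $\mu/2$.
To round off the fold, fix a smooth function $\beta(t)\ge|t|$ with equality for $|t|\ge1$.
Put $r=N^{-1/4}$, and define $\xi_r$ by replacing $|\omega_3|$ with $r\beta(\omega_3/r)$.
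The quantized identity map is
\[
A\coloneqq T(\xi_r).
\]
We use only the following properties of it. Throughout, $\delta\coloneqq N^{-1/40}$.

\begin{lemma}\label{lem:quant}
There is a commuting pair $X$ with eigenvalues in $\overline\Omega$ such that:
\begin{enumerate}
\item[(a)] $\|A-X\|\le C\delta$.
\item[(b)] $|\tau(f(X))-\int f\dd\mu|\le C\delta\Lip(f)$ for Lipschitz $f$ on $\overline\Omega$.
\item[(c)] If $\psi\in C_c^\infty(\Omega)$ and $v=\rho^{-1}\nabla^\perp\psi$, there is a Hermitian $H$ with
\[
\|H\|\le CN\|\psi\|_{C^3},\qquad\|\{H,A\}-v(X)\|_2\le C\delta\|\psi\|_{C^3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\xi-\xi_r|\le Cr$ and $\|\xi_r\|_{C^j}\le Cr^{1-j}$ for $j=1,2,3$.
Mollifying at scale $r$ in \eqref{eq:toeplitz} gives
\begin{equation}\label{eq:lipprod}
\|T(f)T(g)-T(fg)\|\le Cr\|f\|_{W^{1,\infty}}\|g\|_{W^{1,\infty}}.
\end{equation}
In particular $\|\{A_1,A_2\}\|\le Cr$.
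By the theorem of Kachkovskiy and Safarov \cite[(1.3)]{KaSa16}, every pair $A$ lies within operator distance $C\|\{A_1,A_2\}\|^{1/2}$ of a commuting pair $X$, with $C$ absolute.
Each $x_a$ is then within $Cr^{1/2}$ of $\langle e_a,Ae_a\rangle$, which belongs to $\overline\Omega$ by positivity and convexity.
We move the $x_a$ to their nearest points in $\overline\Omega$.
Then $\|A-X\|\le Cr^{1/2}$, which gives (a).

For $\zeta\in\R^2$ and $0\le t\le1$, it follows from \eqref{eq:lipprod} that the $t$-derivative of $e^{-it\zeta\cdot X}T(e^{it\zeta\cdot\xi})$ has norm at most $C(1+|\zeta|)^2r^{1/2}$.
The same bound therefore holds for $e^{i\zeta\cdot X}-T(e^{i\zeta\cdot\xi})$.
Given $f$, subtract a constant, extend it with compact support, mollify at scale $\delta$, and use Fourier inversion.
This yields
\begin{equation}\label{eq:calculus}
\|f(X)-T(f\circ\xi)\|\le C(\delta+\delta^{-4}r^{1/2})\Lip(f)\le C\delta\Lip(f).
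\end{equation}
Taking the trace proves (b).

The map $\xi$ has opposite orientations on the two hemispheres.
So a fixed multiple $h$ of the smooth function $\operatorname{sign}(\omega_3)\,\psi\circ\xi$ satisfies $\{h,\xi\}_\sigma=v\circ\xi$ off the equator.
Put $H=NT(h)$.
By \eqref{eq:toeplitz}, $\{H,A\}$ is within $CN^{-1}r^{-2}\|\psi\|_{C^3}$ of $T(\{h,\xi_r\}_\sigma)$.
The function $\{h,\xi_r\}_\sigma-v\circ\xi$ is bounded by $C\|\psi\|_{C^1}$ and vanishes for $|\omega_3|>r$, so its $L^2$ norm is at most $Cr^{1/2}\|\psi\|_{C^1}$.
Now \eqref{eq:calculus}, applied to $v$, gives (c).
\end{proof}

Fix such an $X$.
Composition with a $\mu$-preserving map corresponds to conjugation by a unitary matrix.
The fiber and its tangent spaces are thus
\[
\Orb=\{UAU^*:U\in\operatorname{U}(N)\},\qquad\Ver_B=\big\{\{H,B\}:H=H^*\big\}.
\]
The datum is a commuting pair $Y$ with $\|Y\|\le1$.
We denote its eigenvalues by $y_b$ and put $\nu_Y=\frac1N\sum_b\delta_{y_b}$.

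\begin{myproblem}[Quantized Monge problem]
Minimize $J(B)=\frac12\|B-Y\|_2^2$ over $B\in\Orb$.
\end{myproblem}

The norm $\|B\|_2$ is constant on $\Orb$.
Along the curve $e^{itH}Be^{-itH}$, the first two derivatives of $J$ at $t=0$ are therefore
\begin{equation}\label{eq:variations}
J'=-\tau\Big(H\sum_k\{B_k,Y_k\}\Big),\qquad J''=\big\langle\{H,B\},\{H,Y\}\big\rangle.
\end{equation}

\section{Vertical gradient flow}

As in \cite{JaMo24,Mo17}, we project the gradient of $J$ orthogonally onto the fiber:
\begin{equation}\label{eq:gf}
\dot B=-\Proj_{\Ver_B}\nabla J(B)=\Proj_{\Ver_B}Y,\qquad B(0)\in\Orb.
\end{equation}
Explicitly, $\dot B=\{H,B\}$, where $H$ solves the matrix Poisson equation
\[
\sum_k\{B_k,\{H,B_k\}\}=\sum_k\{B_k,Y_k\}.
\]
Our main theorem describes both the limit of this flow and its relation to \eqref{eq:aht}.

\begin{mytheorem}\label{th:main}
There are an absolute constant $\alpha>0$ and a constant $C=C(\mu)$ such that the following holds for all $N$, $Y$ and $\nu$ as above, with $\phi$ as in Theorem~\ref{th:brenier}.
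\begin{enumerate}
\item Every solution of \eqref{eq:gf} is global and converges as $t\to\infty$.
\item For almost every $B(0)$, with respect to the unitarily invariant measure on $\Orb$, the limit $B=UAU^*$ satisfies
\begin{multline}\label{eq:polar}
\big\|Y-U\,\nabla\phi(X)\,U^*\big\|_2+\big|2J(B)-W_2^2(\mu,\nu)\big|\\
\le C\big(N^{-\alpha}+W_1(\nu,\nu_Y)^{1/4}\big).
\end{multline}
\item Let $y$ be a smooth solution of \eqref{eq:aht} on $[0,t_1]\times\overline\Omega$, and let $B(t)=U(t)AU(t)^*$ solve \eqref{eq:gf}.
Then $e(t)=\|Y-U(t)\,y(t,X)\,U(t)^*\|_2$ satisfies
\[
e(t)\le C'\big(e(0)+N^{-\alpha}\big),\qquad0\le t\le t_1,
\]
where $C'$ depends only on $\mu$, $y$ and $t_1$.
\end{enumerate}
\end{mytheorem}

One may always take $\nu=\nu_Y$.
If instead $Y=y_0(X)$ and $\nu=(y_0)_\#\mu$ for a Lipschitz map $y_0$, then $W_1(\nu,\nu_Y)\le C\delta\Lip(y_0)$ by Lemma~\ref{lem:quant}(b), and \eqref{eq:polar} is the matrix form of $y_0=\nabla\phi\circ\eta$.

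Part (2) rests on a statement about $J$ alone.
Call $B\in\Orb$ \emph{almost stable} if
\begin{equation}\label{eq:stable}
\Big\|\sum_k\{B_k,Y_k\}\Big\|\le N^{-2}
\quad\text{and}\quad
\big\langle\{H,B\},\{H,Y\}\big\rangle\ge-N^{-1}\|H\|_2^2
\end{equation}
for all Hermitian $H$.
By \eqref{eq:variations}, every local minimum is almost stable.

\begin{mytheorem}\label{th:landscape}
Every almost stable point $B=UAU^*$ satisfies \eqref{eq:polar}.
\end{mytheorem}

\subsection{Analysis of the stable points}

In this subsection we prove Theorem~\ref{th:landscape}.
We may assume that $N$ is large.
We call a quantity \emph{small} if it is $O(\delta^c)$ for an absolute constant $c>0$.

Replacing $Y$ by $U^*YU$, we assume that $B=A$.
Matrix entries refer to the basis $e_a$.
The derivations $\partial_k=\{X_k,\cdot\}$ commute and are skew-adjoint, since $\partial_k$ multiplies the entry $(a,b)$ by $i(x_a-x_b)_k$.
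For a pair $V$ and a Hermitian matrix $H$, put
\[
Q_V(H)=\sum_k\tau\big(\partial_kH\,\{V_k,H\}\big).
\]
Lemma~\ref{lem:quant} and \eqref{eq:stable} give
\begin{align}
\|\partial_1Y_1+\partial_2Y_2\|&\le C\delta,\label{eq:div}\\
Q_Y(H)&\ge-C\delta\|H\|_2^2,\label{eq:hess}\\
\big|\big\langle(\rho^{-1}\nabla^\perp\psi)(X),Y\big\rangle\big|&\le C\delta\|\psi\|_{C^3},\qquad\psi\in C_c^\infty(\Omega).\label{eq:curl}
\end{align}
For \eqref{eq:curl}, take $H$ from Lemma~\ref{lem:quant}(c) and use $\langle\{H,A\},Y\rangle=\tau(H\sum_k\{A_k,Y_k\})$.

We begin with a fact about convex functions.
For $p$ convex and $1$-Lipschitz on $\R^2$, let
\[
p^*(y)=\max_{x\in\overline\Omega}\big(x\cdot y-p(x)\big),\qquad D_p(x,y)=p(x)+p^*(y)-x\cdot y.
\]
For $x\in\overline\Omega$ and $|y|\le1$, the function $D_p$ is nonnegative and $C$-Lipschitz, and $D_p(x,\nabla p(x))=0$.

\begin{lemma}\label{lem:convex}
Let $z_{ab}\in\R^2$ with $|z_{ab}|\le1$, and let $w_{ab}\ge0$ with $\sum_bw_{ab}\le1$ for each $a$. Then
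\[
\frac1N\sum_{a,b}w_{ab}|z_{ab}-\nabla p(x_a)|^2\le C\Big(\delta+\frac1N\sum_{a,b}w_{ab}D_p(x_a,z_{ab})\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the square root on the right; we may assume $s<1$.
With $\mathbf e_1,\mathbf e_2$ the standard basis of $\R^2$, put
\[
g(x)=\sum_k\frac{p(x+s\mathbf e_k)+p(x-s\mathbf e_k)-2p(x)}s+2\Big(2-\frac{\dist(x,\partial\Omega)}s\Big)_+ .
\]
We claim that $|z-\nabla p(x)|\le2D_p(x,z)/s+g(x)$ for $x\in\overline\Omega$ and $|z|\le1$.
Within distance $s$ of $\partial\Omega$ this holds because $g\ge2$.
Elsewhere it follows by adding the inequalities
\[
\pm sz_k\le p(x\pm s\mathbf e_k)-p(x)+D_p(x,z),\qquad
\mp s(\nabla p(x))_k\le p(x\mp s\mathbf e_k)-p(x).
\]
The second differences are nonnegative, and their integrals over any segment parallel to $\mathbf e_k$ telescope to at most $2s^2$.
Thus $\int g\dd\mu\le Cs$.
As $\Lip(g)\le C/s$, Lemma~\ref{lem:quant}(b) gives $\tau(g(X))\le C(s+\delta/s)\le Cs$.
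Sum the claim with the weights $w_{ab}/N$ and use $|z_{ab}-\nabla p(x_a)|\le2$.
\end{proof}

For a unit vector $u\in\mathbb C^N$, define the means $x(u)=\langle u,Xu\rangle\in\overline\Omega$ and $y(u)=\langle u,Yu\rangle$, and the covariance
\[
\gamma(u)=\operatorname{Re}\sum_k\big\langle(X_k-x_k(u))u,\,(Y_k-y_k(u))u\big\rangle.
\]
Applying \eqref{eq:hess} to the real and imaginary parts of an arbitrary matrix $H$ gives $\operatorname{Re}\sum_k\tau([X_k,H]^*[Y_k,H])\ge-C\delta\|H\|_2^2$.
For $H=u(u')^*$, with unit vectors $u,u'$, this is the monotonicity inequality
\begin{equation}\label{eq:mono}
\big(x(u)-x(u')\big)\cdot\big(y(u)-y(u')\big)+\gamma(u)+\gamma(u')\ge-C\delta.
\end{equation}
Together with \eqref{eq:curl}, it produces a convex potential.

\begin{lemma}\label{lem:potential}
There is a convex $1$-Lipschitz function $p$ such that, for all unit vectors $u$,
\[
D_p\big(x(u),y(u)\big)\le C\big(|\gamma(u)|+\delta^{1/6}\big)^{1/2}.
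\]
\end{lemma}

\begin{proof}
Let $s=\delta^{1/6}$, and let $\kappa_s\ge0$ be a standard mollifier supported in the disc of radius $s$.
The set $\Omega_s=\{x\in\Omega:\dist(x,\partial\Omega)>s\}$ is convex, and every point of $\overline\Omega$ is within $Cs$ of it.
For $x\in\Omega_s$ define
\[
m(x)=\sum_at_a(x)\,y(e_a),\qquad t_a(x)=\frac{\kappa_s(x-x_a)}{N\rho(x_a)}.
\]
Lemma~\ref{lem:quant}(b) gives $\sum_at_a(x)=1+O(\delta s^{-3})$, so $|m|\le1+Cs$.
By \eqref{eq:curl} with $\psi=\kappa_s(x-\cdot)$, we have $|\operatorname{curl}m|\le C\delta s^{-5}=Cs$.
Integrating $m$ along segments from a fixed point of $\Omega_s$ therefore gives a function $q$ with $|\nabla q-m|\le Cs$.

Since $\gamma(e_a)=0$, we may take $u'=e_a$ in \eqref{eq:mono} and sum with the weights $t_a(x)$ to get
\[
(x-x(u))\cdot(m(x)-y(u))\ge-C(|\gamma(u)|+s),\qquad x\in\Omega_s.
\]
Taking $u=e_b$ and summing with the weights $t_b(x')$ gives $(x-x')\cdot(m(x)-m(x'))\ge-Cs$ on $\Omega_s$.

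Now suppose that $x'\in\Omega_s$ and $|z|\le1$ satisfy $(x-x')\cdot(\nabla q(x)-z)\ge-\theta$ for all $x\in\Omega_s$, with $\theta>0$.
The derivative of $t\mapsto q(x'+t(x-x'))-tz\cdot(x-x')$ is then at least $-C\min(1,\theta/t)\ge-C(\theta/t)^{1/2}$.
Hence
\begin{equation}\label{eq:support}
q(x)\ge q(x')+z\cdot(x-x')-C\theta^{1/2},\qquad x\in\Omega_s.
\end{equation}
Put $\tilde m=m/\max(1,|m|)$ and
\[
p(x)=\sup_{x'\in\Omega_s}\big(q(x')+\tilde m(x')\cdot(x-x')\big).
\]
This function is convex and $1$-Lipschitz.
By \eqref{eq:support} with $z=\tilde m(x')$ and $\theta=Cs$, we have $q\le p\le q+Cs^{1/2}$ on $\Omega_s$.
Finally, apply \eqref{eq:support} with $z=y(u)$, a point $x'$ within $Cs$ of $x(u)$, and $\theta=C(|\gamma(u)|+s)$.
By Lipschitz continuity, $p(x)\ge p(x(u))+y(u)\cdot(x-x(u))-C\theta^{1/2}$ on all of $\overline\Omega$, which is the assertion.
\end{proof}

Fix this $p$, and write $\lambda_a=\nabla p(x_a)$ and $\Lambda=\nabla p(X)$.
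At this stage we know that the diagonal of $Y$ is close to $\Lambda$.
The remaining entries could still be large, and then $\Lambda$ would have the wrong distribution.
We treat first the entries for which $x_a$ and $x_b$ are close.

Let $\eps=\delta^{1/4}$.
Fix a smooth radial function $\chi$, supported in the unit disc, with $\chi(0)=1$ and nonnegative Fourier transform.
Define a pair $Z$ by
\[
Z_{ab}=\chi\big((x_a-x_b)/\eps\big)\,Y_{ab}.
\]
By Fourier inversion, $Z$ is an average of the conjugates $e^{i\zeta\cdot X}Ye^{-i\zeta\cdot X}$.
These conjugations fix $X$.
Hence $\|Z\|\le1$, and \eqref{eq:div} and \eqref{eq:hess} hold with $Z$ in place of $Y$.

\begin{lemma}\label{lem:band}
The norm $\|Z-\Lambda\|_2$ is small, and $\|\{Z_1,Z_2\}\|_1\le C\eps^{3/2}$.
\end{lemma}

\begin{proof}
Tile the plane by half-open squares of side $\eps$, and keep those that contain some $x_a$.
For such a square $S$, with center $x_S$, let $\Pi_S=1_S(X)$.
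Lemma~\ref{lem:quant}(b), applied to a Lipschitz majorant of $1_S$, gives $\tau(\Pi_S)\le C(\eps^2+\delta/\eps)\le C\eps^2$.
Let $E_S$ be the span of the $e_a$ with $\dist(x_a,S)\le2\eps$, and put
\[
K_S=\{y(u):u\in E_S,\ |u|=1\},\qquad d_S=\operatorname{diam}K_S.
\]
The set $K_S$ is compact, and convex by the Toeplitz--Hausdorff theorem.
For a unit vector $u\in E_S$, the vector $(X_k-x_k(u))u$ lies in $E_S$ and has norm at most $C\eps$.
The compression of $Y_k-y_k(u)$ to $E_S$ has norm at most $d_S$. Thus
\begin{equation}\label{eq:local}
|x(u)-x_S|\le C\eps,\qquad|\gamma(u)|\le C\eps\,d_S.
\end{equation}
Let $Z^S$ be the compression of $Z$ to $E_S$.
Since $e^{i\zeta\cdot X}$ preserves $E_S$, the joint numerical range of $Z^S$ lies in $K_S$.

If $x_a\in S$, then $Z_ke_a\in E_S$.
Therefore $|(Z_k-\Lambda_k)e_a|\le|z_a-\lambda_a|$, where $z_a$ is a point of $K_S$ farthest from $\lambda_a$.
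By \eqref{eq:local} and Lemma~\ref{lem:potential}, $D_p(x_a,z_a)$ is small, uniformly in $a$.
Lemma~\ref{lem:convex} now gives the first assertion.

For the second, note that $\{Z_1,Z_2\}\Pi_S=\{Z_1^S,Z_2^S\}\Pi_S$.
The bracket is unchanged by rotating the pair and subtracting constants.
If $h_S$ is the width of $K_S$ orthogonally to a diameter, it follows that $\|\{Z^S_1,Z^S_2\}\|\le\frac12d_Sh_S\le|K_S|$, where $|K_S|$ is the area.
Hence
\[
\|\{Z_1,Z_2\}\|_1\le C\eps^2\sum_S|K_S|.
\]
We bound the sum by a variant of Minty's parametrization of monotone sets \cite{Mi62}.
Let $w_S$ be the midpoint of a diameter of $K_S$, with unit direction $\ell_S$, and put $K_S'=\frac12(K_S+w_S)\subset K_S$.
Then $|K_S'|=\frac14|K_S|$, and $w\pm\frac14d_S\ell_S\in K_S$ for every $w\in K_S'$.
The sets $x_S+K_S'$ lie in a fixed bounded region.
It suffices to show that no point belongs to more than $C\eps^{-1/2}$ of them.

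Among the squares whose sets contain a given point, choose $S$ with $d=d_S$ maximal, and let $S'$ be any of them.
Write the point as $x_S+w=x_{S'}+w'$, with $w\in K_S'$ and $w'\in K'_{S'}$, and put $z=x_S-x_{S'}=w'-w$.
Apply \eqref{eq:mono} to $u\in E_S$ and $u'\in E_{S'}$ with $y(u)=w\pm\frac14d\ell_S$ and $y(u')=w'$.
Using \eqref{eq:local} and both signs, we find
\[
|z|^2+\tfrac14d\,|\ell_S\cdot z|\le C\eps(|z|+d)+C\delta.
\]
Since $\delta\le\eps^2$, this implies $|z|^2+d\,|\ell_S\cdot z|\le C\eps(d+\eps)$.
If $d\le\eps$, then $|z|\le C\eps$.
Otherwise $|z|\le C\eps^{1/2}$ and $|\ell_S\cdot z|\le C\eps$.
In both cases there are at most $C\eps^{-1/2}$ choices of $S'$.
\end{proof}

The next lemma treats the remaining entries and is the central step.
In two dimensions, \eqref{eq:div} says that $Y-Z$ has a single matrix as its stream function.
We use that matrix as a direction of variation.
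The resulting identity is modeled on Calabi's uniqueness argument for the Monge--Amp\`ere equation \cite{Ca57}, with the commutator in place of the determinant.

\begin{lemma}\label{lem:key}
The sum $\frac1N\sum_{a,b}|\lambda_a-\lambda_b|^2|Y_{ab}|^2$ is small.
\end{lemma}

\begin{proof}
Let $M_k$ multiply the entry $(a,b)$ by $n_k(x_a-x_b)$, where
\[
n_k(z)=\frac{(1-\chi(z/\eps))\,z_k}{i|z|^2},\qquad n_k(0)=0.
\]
These maps preserve Hermitian matrices and commute with $\partial_1,\partial_2$.
Also $(\partial_1M_1+\partial_2M_2)Y=Y-Z$.
For $\eps=1$, the function $n_k$ is smooth, and its smooth dyadic piece at $|z|\approx2^j$, $j\ge0$, has a Fourier transform of $L^1$ norm $O(2^{-j})$.
By scaling, $M_k$ is an integral of unitary conjugations against a measure of total variation at most $C/\eps$.

Put $G=M_1Y_2-M_2Y_1$ and $R=\partial_1Y_1+\partial_2Y_2$. Then
\begin{equation}\label{eq:stream}
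Y_1-Z_1=-\partial_2G+M_1R,\qquad Y_2-Z_2=\partial_1G+M_2R,
\end{equation}
with $\|G\|\le C/\eps$ and $\|M_kR\|\le C\delta/\eps$.
In particular $\|\partial_kG\|\le C$.
As $Y_1$ and $Y_2$ commute,
\[
\{Y_1-Z_1,Y_2+Z_2\}+\{Y_1+Z_1,Y_2-Z_2\}=-2\{Z_1,Z_2\}.
\]
By \eqref{eq:stream}, the left side is $\sum_k\{Y_k+Z_k,\partial_kG\}+O(\delta/\eps)$ in operator norm.
Multiply by $G$ and take the trace. Antisymmetry gives
\begin{equation}\label{eq:calabi}
Q_Y(G)+Q_Z(G)=2\tau\big(G\{Z_1,Z_2\}\big)+O(\delta/\eps^2).
\end{equation}
By Lemma~\ref{lem:band} the right side is $O(\eps^{1/2})$, and by \eqref{eq:hess} we have $Q_Y(G)\ge-C\delta/\eps^2$.
Hence $Q_Z(G)\le C\eps^{1/2}$.

Let $H=-(\partial_1^2+\partial_2^2)G$, so that $\|H\|\le C$ and $Q_Z(H)\le C$.
The quadratic form $Q_Z+C\delta\|\cdot\|_2^2$ is nonnegative, and the Cauchy--Schwarz inequality for it gives
\[
\Big|\sum_k\tau\big(\partial_kG\,\{Z_k,H\}\big)+\sum_k\tau\big(\partial_kH\,\{Z_k,G\}\big)\Big|\le C\eps^{1/4}.
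\]
By the Leibniz rule, the two sums differ by $\tau(H\{\partial_1Z_1+\partial_2Z_2,G\})=O(\delta/\eps)$.
So the first sum is small.
Since $\partial_kG$ and $H$ are bounded, Lemma~\ref{lem:band} allows us to replace $Z$ by $\Lambda$ in it.
Written in entries, this shows that
\[
\frac1N\sum_{a,b}(x_a-x_b)\cdot(\lambda_a-\lambda_b)\,\Big(|(\partial_1G)_{ab}|^2+|(\partial_2G)_{ab}|^2\Big)
\]
is small.
By \eqref{eq:stream} and Lemma~\ref{lem:band}, the $\|\cdot\|_2$-distance between $(-\partial_2G,\partial_1G)$ and $Y-\Lambda$ is small.
As $\Lambda$ is diagonal and the terms with $a=b$ vanish, the last factor may be replaced by $|Y_{ab}|^2$.
Finally,
\[
(x_a-x_b)\cdot(\lambda_a-\lambda_b)=D_p(x_a,\lambda_b)+D_p(x_b,\lambda_a)\ge D_p(x_a,\lambda_b),
\]
and $\sum_b|Y_{ab}|^2=\langle e_a,(Y_1^2+Y_2^2)e_a\rangle\le1$.
Apply Lemma~\ref{lem:convex} with $w_{ab}=|Y_{ab}|^2$ and $z_{ab}=\lambda_b$.
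\end{proof}

Thus $Y$ almost commutes with $\Lambda$.
Since $p$ need not be strictly convex, we conclude by duality.

\begin{proof}[Proof of Theorem~\ref{th:landscape}]
Choose $\theta=\delta^c$, with $c>0$ absolute, so that the sum in Lemma~\ref{lem:key} is at most $C\theta^4$.
Let $f(z)=\cos(\pi z_1/2)\cos(\pi z_2/2)$ on $[-1,1]^2$ and $f=0$ elsewhere.
The diagonal matrices $F_j=f(\Lambda/\theta-j)$, $j\in\mathbb Z^2$, satisfy $\sum_jF_j^2=I$ and
\begin{equation}\label{eq:partition}
\sum_{j,k}\|[Y_k,F_j]\|_2^2\le\frac C{N\theta^2}\sum_{a,b}|\lambda_a-\lambda_b|^2|Y_{ab}|^2\le C\theta^2.
\end{equation}
Let $u_b$ be an orthonormal basis of eigenvectors of $Y$.
Choose $(j,b)$ at random with probability $|F_ju_b|^2/N$, and put $u=F_ju_b/|F_ju_b|$.
Then $b$ is uniformly distributed.

Since $(Y-y_b)F_ju_b=[Y,F_j]u_b$, the bound \eqref{eq:partition} says that $\mathbb E|(Y-y_b)u|^2\le C\theta^2$.
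Both $|y(u)-y_b|$ and $|\gamma(u)|$ are at most $C|(Y-y_b)u|$.
By Lemma~\ref{lem:potential}, therefore,
\[
\mathbb E\,D_p(x(u),y_b)=\mathbb E\,p(x(u))+\int p^*\dd\nu_Y-\langle X,Y\rangle
\]
is small.
Here we used $\sum_jF_jXF_j=X$ to evaluate the last term.

The point $x(u)$ is the average of the $x_a$ with weights $|\langle e_a,u\rangle|^2$, and all $\lambda_a$ with nonzero weight lie within $C\theta$ of each other.
Averaging the inequalities $p(x(u))\ge p(x_a)+\lambda_a\cdot(x(u)-x_a)$ thus gives $p(x(u))\ge\langle u,p(X)u\rangle-C\theta$.
Moreover, $\mathbb E\langle u,p(X)u\rangle=\tau(p(X))=\int p\dd\mu+O(\delta)$.
After decreasing $c$, we obtain
\begin{equation}\label{eq:gap}
\int p\dd\mu+\int p^*\dd\nu\le\langle X,Y\rangle+C\eta,\qquad\eta\coloneqq\delta^c+W_1(\nu,\nu_Y).
\end{equation}

Now we bring in $\phi$.
Since $(\nabla\phi)_\#\mu=\nu$ and $D_p\ge0$,
\[
\int\phi\dd\mu+\int\phi^*\dd\nu=\int x\cdot\nabla\phi\dd\mu\le\int p\dd\mu+\int p^*\dd\nu.
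\]
The matrix $w_{ab}=|\langle e_a,u_b\rangle|^2$ is doubly stochastic, so \eqref{eq:gap} gives
\begin{equation}\label{eq:final}
0\le\frac1N\sum_{a,b}w_{ab}D_\phi(x_a,y_b)=\int x\cdot\nabla\phi\dd\mu-\langle X,Y\rangle+O(\eta)\le C\eta.
\end{equation}
By Lemma~\ref{lem:convex},
\[
\|Y-\nabla\phi(X)\|_2^2=\frac1N\sum_{a,b}w_{ab}|y_b-\nabla\phi(x_a)|^2\le C\eta^{1/2}.
\]
Also, \eqref{eq:final} shows that $\langle X,Y\rangle=\int x\cdot\nabla\phi\dd\mu+O(\eta)$.
Expanding the square, we get $2J(A)=\|X-Y\|_2^2+O(\delta)=W_2^2(\mu,\nu)+O(\eta)$.
This proves \eqref{eq:polar}.
\end{proof}

\subsection{Analysis of the gradient flow}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) The fiber $\Orb$ is a compact real-analytic submanifold, and \eqref{eq:gf} is the gradient flow of an analytic function for the induced metric.
Solutions are global, and each converges to a critical point by {\L}ojasiewicz's theorem \cite{Lo84}.

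(2) For a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.
This consequence of the center-stable manifold theorem does not require the fixed points to be isolated \cite{Lee19}.
Apply it to the time-one map of \eqref{eq:gf}.
For almost every $B(0)$, the Hessian of $J$ at the limit is positive semidefinite.
The limit is then almost stable, and Theorem~\ref{th:landscape} applies.

(3) In this part, constants may depend on $y$ and $t_1$.
Extend $y$ and $\pi$ smoothly to $[0,t_1]\times\R^2$, with compact support.
For $f(x)=\int\hat f(\zeta)e^{i\zeta\cdot x}\dd\zeta$ and any pair $B$, define the Weyl calculus $f[B]=\int\hat f(\zeta)e^{i\zeta\cdot B}\dd\zeta$.
It commutes with unitary conjugation, $f[X]=f(X)$, and its derivative in the direction $V$ is
\[
Df[B]V=\int\hat f(\zeta)\int_0^1e^{is\zeta\cdot B}\,(i\zeta\cdot V)\,e^{i(1-s)\zeta\cdot B}\dd s\dd\zeta.
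\]
For $f\in C_c^\infty(\R^2)$, this formula and Lemma~\ref{lem:quant}(a) give $\|f[A]-f(X)\|\le C_f\delta$ and
\[
\|Df[B]V\|_2\le C_f\|V\|_2,\qquad\|Df[A]V-Df[X]V\|_2\le C_f\delta\|V\|_2.
\]
It also gives $Df[X]v(X)=(v\cdot\nabla f)(X)$ and $\tau(Df[B]V)=\langle(\nabla f)[B],V\rangle$.

As $\tau(\pi[B])$ is constant on $\Orb$, the last identity shows that $(\nabla\pi)[A]$ is orthogonal to $\Ver_A$.
Next, write $v=\rho^{-1}\nabla^\perp\psi$ with $\psi=0$ on $\partial\Omega$.
Cutting $\psi$ off at distance $s=\delta^{1/4}$ from the boundary gives $\psi_s\in C_c^\infty(\Omega)$ with $\|\psi_s\|_{C^3}\le Cs^{-3}$.
The corresponding field $v_s$ is bounded, has Lipschitz constant $O(1/s)$, and equals $v$ outside a layer of width $2s$.
By Lemma~\ref{lem:quant}(b), $\|v(X)-v_s(X)\|_2^2\le C(s+\delta/s)$.
By Lemma~\ref{lem:quant}(c), $v_s(X)$ is within $C\delta s^{-3}$ of $\Ver_A$.
Altogether,
\[
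\big\|\Proj_{\Ver_A}y[A]-v(X)\big\|_2\le C\delta^{1/8}.
\]

Let $E(t)=Y-y(t,\cdot)[B(t)]$.
At a given time, conjugate by a fixed unitary matrix so that $B=A$.
With errors measured in $\|\cdot\|_2$, we have $\dot B=v(X)+O(\|E\|_2+\delta^{1/8})$, and hence
\[
-\dot E=(\partial_ty)[A]+Dy[A]\dot B=\big(\partial_ty+(v\cdot\nabla)y\big)(X)+O\big(\|E\|_2+\delta^{1/8}\big).
\]
The first term on the right vanishes by \eqref{eq:aht}.
Since $\|E(t)\|_2=e(t)+O(\delta)$, Gr\"onwall's lemma completes the proof.
\end{proof}

\begin{remark}
The proofs of (1) and (2) apply to every real-analytic Riemannian metric on $\Orb$ or on $\operatorname{U}(N)$.
This includes all right-invariant metrics, such as the matrix analogues of the Sobolev metrics of \cite{BKM23}.
The bi-invariant metric gives the double bracket flow $\dot B=\{\sum_k\{B_k,Y_k\},B\}$.
\end{remark}

\begin{remark}
Theorem~\ref{th:landscape} also gives a descent method that reaches \eqref{eq:polar} from \emph{every} initial point in $O(N^5)$ steps.
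Along $e^{itH}Be^{-itH}$ we have $|J''|\le C\|H\|_2^2$ and $|J'''|\le C\|H\|\|H\|_2^2$.
If the first condition in \eqref{eq:stable} fails, then $H=\sum_k\{B_k,Y_k\}$ has $\|H\|_2^2\ge N^{-5}$, and a step $t=1/C$ lowers $J$ by at least $N^{-5}/C$.
If the second fails for some $H$ with $\|H\|_2=1$, then $\|H\|\le N^{1/2}$, and one of the steps $t=\pm N^{-3/2}/C$ lowers $J$ by at least $N^{-4}/C$.
Since $0\le J\le C$, the claim follows.
\end{remark}

\section{Two examples}

Let $\mu=\nu$ be the uniform measure on the unit disc, so that the optimal cost is zero.
Let $Y=R_\vartheta X$, where $R_\vartheta$ is the rotation of $\R^2$ by the angle $\vartheta$.
Then $W_1(\nu,\nu_Y)\le C\delta$.

The first example shows that noncommutativity is essential.
Take $0<\vartheta<\pi/2$, and run \eqref{eq:gf} on the orbit of the commuting pair $X$ instead of that of $A$.
By \eqref{eq:variations}, the point $B=X$ is critical, and
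\[
J''=\cos\vartheta\,\|\{H,X\}\|_2^2.
\]
It is a nondegenerate local minimum, so it attracts an open set of initial data.
Yet $2J(X)\to1-\cos\vartheta>0$ as $N\to\infty$.
Thus Theorem~\ref{th:main}(2) is false for $X$, although $\|A-X\|\to0$.

The second example shows that a null set must be excluded.
Take $\vartheta=\pi$.
A maximum point of $J$ on $\Orb$ is an equilibrium of \eqref{eq:gf}, and its cost is at least $J(A)=1+O(\delta)$.
The same exception is needed in the Gaussian statement \cite[Theorem 2]{JaMo24}: for standard Gaussians in the plane, $-I$ is a non-minimizing equilibrium in the identity component.

\section{Conclusion and outlook}

We have shown that the quantized vertical gradient flow solves the planar Monge problem for arbitrary compactly supported targets and almost all initial data.
This extends Brockett's sorting theorem from numbers to points in the plane, up to an error that vanishes with the resolution.

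The theorem lets $t\to\infty$ before $N\to\infty$.
It does not assert convergence for the partial differential equation \eqref{eq:aht}, whose non-minimizing equilibria the matrix flow may follow for a long time.
The exponent $\alpha$ produced by our proof is very small, and we have not tried to optimize it.
Finally, the identity \eqref{eq:calabi} depends on the existence of a stream function.
We do not know whether Theorem~\ref{th:landscape} has an analogue in three or more dimensions.

\end{document}
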